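# Minimizing the Localized Discrepancy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to choose target queries so as to minimize the localized discrepancy, which measures how far apart two hypotheses can be on the target data when both fit the labeled data. De Mathelin et al. (2022) proposed this criterion, then replaced it by a K-medoids bound that ignores the source labels and can be arbitrarily loose. We minimize the criterion itself. For Lipschitz hypotheses, the absolute loss, any metric space and any source labels, a polynomial-time algorithm selects one batch of $O(K/\delta^2)$ points whose worst-case discrepancy is within a factor $1+\delta$ of that of every strategy with $K$ labels, including adaptive ones. Extra labels are unavoidable: with equal budgets, adaptivity can gain a factor of order $K$. The result extends to monotonicity constraints on any partial order. Its main ingredient is *discrepancy sampling*, a rule defined for arbitrary hypothesis spaces, which we analyze through linear programs with random costs.

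## 1 Introduction

A model fitted on a source domain often needs a few labels from the target domain before it can be trusted there. Since labels are costly, they should go where the source data leave the most doubt. The localized discrepancy (Mansour et al., 2009; Zhang et al., 2020) quantifies this doubt, and de Mathelin et al. (2022) identified its minimization as the natural goal of active domain adaptation.

Existing query strategies avoid this minimization in two ways. Some use an unlocalized discrepancy over a kernel class (Viering et al., 2019). Others optimize a geometric upper bound, such as K-centers (Sener & Savarese, 2018), K-medoids (de Mathelin et al., 2022) or regularized transport (Guo et al., 2026). These objectives depend on the positions of the source points but not on their labels. Once the labels are taken into account, the set of plausible hypotheses is no longer symmetric. The objective is then no longer a clustering cost, and the classical argument that adaptivity is useless (Bakhvalov, 1971) fails.

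We solve the label-aware problem, up to a constant factor in the budget. Section 2 gives an exact transport formula for the criterion and states the guarantees (Theorems 1 to 3). Section 3 presents the algorithm. Section 4 compares the results with earlier work. Section 5 gives examples showing that K-medoids fails and that extra labels are needed. Proofs are in the appendix.

## 2 Label-Aware Discrepancy Minimization

### 2.1 Setup and definitions

Let $\mathcal S$ be a nonempty finite source set with labels $f_Q$, and let $\mathcal T$ be a target set of $n$ points, both in a metric space $(\mathcal X,d)$. Target points have weights $\omega_x>0$ summing to one, usually $1/n$. We write $\langle g\rangle=\sum_{x\in\mathcal T}\omega_xg(x)$. A *batch* is a subset $B\subset\mathcal T$. We add an artificial point $*$ and write $B_*=B\cup\{*\}$.

A *version space* is a nonempty bounded set of the form
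$$V=\{h:\mathcal T_*\to\mathbb R\;;\;h(*)=0,\ \ h(x)-h(y)\le q(x,y)\ \ \forall x,y\in\mathcal T_*\}.$$
After a shortest-path computation we may assume that $q(x,y)=\max_{h\in V}(h(x)-h(y))$. Then $q$ is finite, vanishes on the diagonal and satisfies the triangle inequality. It may be negative and asymmetric.

The main example is the **Lipschitz case**, in which $V$ consists of the restrictions to $\mathcal T$ of the $k$-Lipschitz functions within $\epsilon$ of $f_Q$ on $\mathcal S$. Assume that such functions exist. Then $V$ is the set of $k$-Lipschitz functions on $\mathcal T$ with
$$\max_{s\in\mathcal S}\big(f_Q(s)-\epsilon-kd(x,s)\big)\le h(x)\le\min_{s\in\mathcal S}\big(f_Q(s)+\epsilon+kd(x,s)\big).$$
Indeed, any such $h$ can be extended to $\mathcal X$ and clipped between these two bounds. Version spaces can also express range restrictions, Hölder conditions and monotonicity on any partial order.

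### 2.2 Localized discrepancy

**Definition 1.** For $f\in V$, a batch $B$ and an integer $1\le K\le n$, let
$$W(f,B)=\max\{\langle|h-h'|\rangle\;;\;h,h'\in V,\ h=h'=f\text{ on }B\},$$
$$R(B)=\max_{f\in V}W(f,B),\qquad \mathrm{OPT}_K=\max_{f\in V}\min_{|B|\le K}W(f,B).$$

Thus $W(f,B)$ is the discrepancy that remains after observing $f$ on $B$, and $R(B)$ is what a batch guarantees before its labels are known. In the benchmark $\mathrm{OPT}_K$, the queries are chosen *with full knowledge of $f$*. Every strategy with $K$ labels, however adaptive or randomized, therefore ends with $W\ge\mathrm{OPT}_K$ on the maximizing $f$.

In the Lipschitz case, let $\mathrm{disc}(B)$ be the localized discrepancy as defined by de Mathelin et al. (2022). It is the largest absolute difference between the mean loss of a pair $h,h'$ on $\mathcal T$ and its mean loss on $\mathcal S\cup B$, over pairs within $\epsilon$ of all recorded labels. We assume that such pairs exist.

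**Proposition 1.**

(i) $W(f,B)=\langle \overline f_B-\underline f_B\rangle$, where
$$\overline f_B(x)=\min_{o\in B_*}\big(f(o)+q(x,o)\big),\qquad \underline f_B(x)=\max_{o\in B_*}\big(f(o)-q(o,x)\big).$$

(ii) With $\pi$ ranging over the couplings of $\omega$ with itself,
$$R(B)=\max_{\substack{h,h'\in V\\ h=h'\text{ on }B}}\langle h-h'\rangle=\min_{\pi}\sum_{x,y\in\mathcal T}\pi(x,y)\min_{o\in B_*}\big(q(x,o)+q(o,y)\big).\tag{1}$$

(iii) In the Lipschitz case with the absolute loss, $\mathrm{disc}(B)\le R(B)+2\epsilon$ whatever the labels of $B$. If these labels are given by $f\in V$, then $\mathrm{disc}(B)\ge W(f,B)-2\epsilon$.

The criterion is therefore the cost of transporting the target distribution onto itself when all mass must pass through $B_*$. Restricting (1) to the identity coupling gives a K-medoids objective.

### 2.3 Main results: near-optimal batches

**Theorem 1.** *There are a universal constant $C$ and a randomized polynomial-time algorithm with the following property. Given any version space, any $K$ and any $\delta\in(0,1)$, it returns a batch $B$, without seeing any target label, such that with probability at least $1/2$,*
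$$|B|\le CK/\delta^2\qquad\text{and}\qquad R(B)\le(1+\delta)\,\mathrm{OPT}_K .$$

The algorithm solves $O(K)$ linear programs of size polynomial in $n$. It also performs an expected polynomial number of arithmetic operations and square roots. Since $R$ is computable, the best of $r$ runs fails with probability at most $2^{-r}$.

In the Lipschitz case, the batch has $\mathrm{disc}(B)\le(1+\delta)\mathrm{OPT}_K+2\epsilon$ for all labels. No strategy with $K$ labels can guarantee less than $\mathrm{OPT}_K-2\epsilon$.

The theorem also gives the minimax risk. If the labels come from $f\in V$, the predictor $\hat h=(\overline f_B+\underline f_B)/2$ satisfies
$$\langle|\hat h-f|\rangle\le(1+\delta)\,\mathrm{OPT}_K/2 .$$
Every deterministic adaptive learner with $K$ labels has worst-case risk at least $\mathrm{OPT}_K/2$. To see this, run it on the $f$ attaining $\mathrm{OPT}_K$: it cannot distinguish the two resulting envelopes.

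A much simpler rule loses only a factor of about two and does not need to know $K$. **Discrepancy sampling** finds two hypotheses that agree on the current batch and differ as much as possible. It then adds one target point, drawn in proportion to their disagreement.

**Theorem 2.** *For every version space, every $K$ and every $\delta>0$, discrepancy sampling reaches $R(B)\le(2+\delta)\mathrm{OPT}_K$ after at most $(2K+1)(1+2/\delta)$ draws in expectation.*

The rule also applies to an arbitrary hypothesis space $H$ with values in a normed space, such as a class of neural networks. Let the loss $L\ge0$ be symmetric, satisfy the triangle inequality, and obey $L(y,y')\le\mu\|y-y'\|$. Define $\mathrm{disc}(B)$ as above, for $H$ and $L$. For $h,h'\in H$ with loss at most $\epsilon$ at every source point, measure their disagreement by $(L(h,h')-2\epsilon)_+$.

**Theorem 3.** *Let $d$ be any pseudo-distance for which these hypotheses are $k$-Lipschitz. After at most $(K+1)(1+2/\delta)$ draws in expectation, discrepancy sampling reaches a batch such that, whatever its labels,*
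$$\mathrm{disc}(B)\le(2+\delta)\min_{|O|\le K}2k\mu\,\langle d(\cdot,\mathcal S\cup O)\rangle+2\epsilon .$$

The minimum is the optimal value of the K-medoids criterion of de Mathelin et al. (2022), who leave the choice of a task-adapted distance as future work. The sampling rule never uses $d$, so it competes with the best valid distance without having to find it.

## 3 Discrepancy Sampling and Rounding Algorithm

Let $\mathcal G$ be the set of disagreement functions. For a version space it is $\{|h-h'|\,;\,h,h'\in V\}$, and the maximization below is the linear program (1). In Theorem 3 it is the set of functions $(L(h,h')-2\epsilon)_+$, and we assume an oracle for the maximization.

> **Algorithm 1: Discrepancy sampling**
>
> Set $B_0=\emptyset$. For $t=0,1,\dots$:
> 1. Find $g_t\in\mathcal G$ that maximizes $\langle g_t\rangle$ subject to $g_t=0$ on $B_t$. Stop if $\langle g_t\rangle=0$.
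> 2. Draw $x_t=x$ with probability $\omega_xg_t(x)/\langle g_t\rangle$.
> 3. Set $B_{t+1}=B_t\cup\{x_t\}$.

The analysis rests on one inequality. For a linear space $E\subset\mathbb R^{\mathcal T}$ and $g\ge0$, define the error of approximation from below,
$$\Delta_E(g)=\min\{\langle g-b\rangle\;;\;b\in E,\ b\le g\}\in[0,\langle g\rangle].$$

**Proposition 2.** *Suppose that step 1 chooses any nonzero $g_t\ge0$ vanishing on $B_t$, as a function of the past. Then for every fixed $E$,*
$$\mathbb E\sum_t\Big(1-\frac{\Delta_E(g_t)}{\langle g_t\rangle}\Big)\le\dim E .$$

To pass from $2+\delta$ to $1+\delta$ we relax (1). The variable $p_o$ is the extent to which $o\in\mathcal T$ is labeled. The variables $a^+_{xo}$ and $a^-_{xo}$ indicate which $o\in\mathcal T_*$ provide the upper and lower bounds at $x\in\mathcal T$. Define
$$\mathrm{LP}_K=\min\sum_{o\in\mathcal T_*}c_o,\qquad c_o=\sum_x\omega_x\big(a^+_{xo}\,q(x,o)+a^-_{xo}\,q(o,x)\big),$$
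where the minimum is over nonnegative variables such that
$$\sum_{o\in\mathcal T}p_o\le K,\qquad\sum_{o\in\mathcal T_*}a^\pm_{xo}=1\quad(x\in\mathcal T),$$
$$a^\pm_{xo}\le p_o,\qquad\sum_x\omega_xa^+_{xo}=\sum_x\omega_xa^-_{xo}\quad(o\in\mathcal T).$$
We call the last equations the *balance constraints*. Although the program relaxes the choice of a single batch, it also bounds the stronger benchmark.

**Proposition 3.** $\mathrm{LP}_K\le\mathrm{OPT}_K$.

The rounding must be accurate for all possible labels at once. The next result achieves this without a logarithmic factor.

**Proposition 4.** *Let $p\in\mathbb R_+^n$ and $M\in[0,1]^{N\times n}$ satisfy $\sum_op_o\le K$ and $Mp\le\mathbf 1$. Let $F\subset\mathbb R^N$ be a linear space of dimension at most $D$, let $\Lambda:\mathbb R^n\to\mathbb R^D$ be linear, and let $\gamma\in(0,1)$. In expected polynomial time one can find $\theta\in\mathbb R^n_+$ with $O(D+K/\gamma^2)$ nonzero entries such that $\Lambda\theta=\Lambda p$ and*
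$$\sum_iw_i\,|(M\theta-Mp)_i|\le\gamma\sum_iw_i\qquad\text{for all }w\in F\cap\mathbb R_+^N .$$

The algorithm of Theorem 1 has three steps:

1) Run Algorithm 1 for at most $8K+4$ draws, obtaining a batch $B'$.

2) Solve the linear program $\mathrm{LP}_K$.

3) Round $p$ to $\theta$ by Proposition 4, with $F$ and $\Lambda$ built from the optimal coupling for $B'$. Return $B'\cup\operatorname{supp}\theta$.

The role of $B'$ is to approximate $V$ by a family of dimension $O(K)$. The rounding is exact on this family and has a small relative error on the remainder.

## 4 Related Work and Discussion

### 4.1 Related work

*Version spaces and certificates.* Querying where consistent hypotheses disagree goes back to Cohn et al. (1994). Algorithm 1 does so without observing labels between draws. Baran et al. (2008) compare adaptive integration of a univariate Lipschitz function with its smallest certificate, and $\mathrm{OPT}_K$ is the worst case of such a benchmark. Khosravani (2026) considers label-dependent Lipschitz envelopes in classification and selects points by geometric coverage.

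*Adaptive sampling for clustering.* In the Lipschitz case with $\epsilon=0$ and zero source labels, Algorithm 1 is the $k$-median version of $k$-means++ (Arthur & Vassilvitskii, 2007). Constant-factor guarantees with extra centers are known for such sampling rules (Aggarwal et al., 2009; Wei, 2016). Makarychev et al. (2020) implement $k$-means++ with exponential clocks. We combine this representation with the inequality of Dyer, Frieze & McDiarmid (1986), which removes the need for clusters or a distance.

*The power of adaption.* Adaptivity does not help for linear functionals on symmetric convex classes (Bakhvalov, 1971). Minimax arguments and affine methods on nonsymmetric classes are also classical (Sukharev, 1986; Novak, 1996). Monotone functions were treated by Kiefer (1957) on an interval and, up to constants, by Papageorgiou (1993) on a cube.

*Rounding.* Our relaxation extends the standard $k$-median program (Lin & Vitter, 1992). The proof of Proposition 4 borrows constrained random walks from Lovett & Meka (2012) and Bansal (2019). The idea of cancelling the first-order change of a quadratic energy appears in Bansal et al. (2016).

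### 4.2 Comparison with existing guarantees

De Mathelin et al. (2022) show that their criterion exceeds the localized discrepancy by a factor of at most $k/(k-k_f)$, where $k_f<k$ is the Lipschitz constant of the labeling function. This factor diverges as $k$ approaches $k_f$. Their greedy guarantee concerns the decrease of the surrogate rather than its final value. Guo et al. (2026) also bound the final value of their objective using extra labels, but that objective does not use the source labels.

For $k$-median itself, $O(K\log(1/\delta))$ centers give a factor $1+\delta$ (Hsu & Telgarsky, 2016). For general convex sets, the adaptivity bounds of Krieg et al. (2024) lose factors polynomial in the budget.

To our knowledge, Theorems 1 and 2 are the first constant-factor guarantees for the label-aware criterion that hold on every instance. Their constants do not depend on $n$, the dimension, the labels or $k_f/k$.

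### 4.3 Discussion of the assumptions and limitations

Theorems 1 and 2 concern real outputs, the absolute loss and the given target sample. Theorem 3 is more general, but it needs an oracle and compares only with K-medoids. If the oracle is accurate within a factor $\alpha$, the same proof applies with $2+\delta$ replaced by $\alpha(2+\delta)$.

The discrepancy controls all consistent labeling functions simultaneously. We do not claim optimality for the weaker requirement of small expected error on one fixed function. Label errors are bounded rather than stochastic. We also do not know whether the dependence $1/\delta^2$ is optimal.

## 5 Examples

All examples lie on the real line, with $k=1$, $\epsilon=0$ and uniform weights.

### 5.1 K-medoids can waste its whole budget

Give the source points $-1$ and $0$ the labels $-1$ and $0$. Take target points $-i/n$ for $1\le i<n$, and one more target point $x_0\in(0,1/n)$.

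Every hypothesis equals the identity on $[-1,0]$, so $R(\{x_0\})=0$, and Algorithm 1 draws $x_0$ first. An optimal K-medoids batch with fewer than $n$ points never contains $x_0$. Exchanging it for an unlabeled point would increase the sum of distances by $x_0$ and decrease it by at least $1/n$. Thus K-medoids needs $n$ labels to come within any finite factor of the best single label.

### 5.2 A label-aware distance is not enough

Give the source points $0$ and $1$ the labels $0$ and $1-\sigma$, where $0<\sigma\le1/(n+1)$. Take target points $i/(n+1)$ for $1\le i\le n$. Then $h\in V$ exactly when the sequence $x-h(x)$ is nondecreasing with values in $[0,\sigma]$.

Each run of consecutive unlabeled points contributes to $nW$ its length times the increment of this sequence between the two labeled points around it. Hence
$$R(B)=\frac\sigma n\times(\text{length of the longest unlabeled run}).$$

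The smallest distance for which all differences $h-h'$ are 1-Lipschitz is $q(x,y)+q(y,x)$. Here it equals $\sigma$ for all distinct points. Its K-medoids criterion is therefore $\sigma(n-K)/n$ for every batch of size $K$. An evenly spaced batch has a value of $R$ that is $K+1$ times smaller, when $K+1$ divides $n-K$.

### 5.3 Extra labels are necessary

Keep the last example, with $n=2r-1$. Every batch of at most $2r-2$ points has $R\ge\sigma/n$.

An adaptive strategy can first label the $r-1$ points of even index. This leaves $r$ isolated points, whose increments sum to $\sigma$. It then labels the $j$ of them with the largest increments. With $K=r-1+j$ labels it guarantees $W\le(1-j/r)\sigma/n$.

For $j=r-1$, adaptivity gains a factor $K/2+1$ at equal budgets. Now fix $\beta<2$, let $j/r$ be a small enough positive constant and let $r$ grow. Batches of size $\beta K$ then stay a constant factor above $\mathrm{OPT}_K$. So Theorem 1 cannot hold for all $\delta$ with a budget factor below $2$, regardless of running time.

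## 6 Conclusion and Future Work

The localized discrepancy of a Lipschitz or monotone class can be minimized efficiently, to within a factor $1+\delta$, with a constant-factor increase of the budget. One batch then matches every adaptive strategy. The optimal dependence on $\delta$ and the case of the squared loss remain open.

## Appendix

Call a function on $\mathcal T_*$ *admissible* if $h(x)-h(y)\le q(x,y)$ for all $x,y$. Thus $V$ is the set of admissible functions vanishing at $*$. We use two facts throughout.

- By the triangle inequality, $q(\cdot,o)$ and $-q(o,\cdot)$ are admissible.
- Admissibility is preserved by adding a constant, and by every pointwise operation that is monotone and commutes with adding constants. This includes maxima, minima, convex combinations and weighted quantiles.

In particular, $|h-h'|=\max(h,h')-\min(h,h')$ is a difference of two elements of $V$ whenever $h,h'\in V$.

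### A Proof of Proposition 1

(i) The functions $\overline f_B$ and $\underline f_B$ are admissible and equal $f$ on $B_*$. Every $h\in V$ that equals $f$ on $B$ lies between them.

(ii) The first equality follows by replacing $h,h'$ with their maximum and minimum. If $h=h'$ on $B$, then
$$h(x)-h'(y)\le q(x,o)+q(o,y)\qquad\text{for every }o\in B_*.$$
Integrating against $\pi$ shows that $R(B)$ is at most the transport cost.

Conversely, linear programming duality gives $\varphi^+,\varphi^-$ such that $\langle\varphi^+-\varphi^-\rangle$ equals the transport cost and
$$\varphi^+(x)-\varphi^-(y)\le q(x,o)+q(o,y)\qquad\text{for all }x,y\in\mathcal T,\ o\in B_*.$$
The function $f(o)=\max_{x\in\mathcal T}(\varphi^+(x)-q(x,o))$ is admissible. Add a common constant to $\varphi^\pm$ so that $f(*)=0$. Then $\varphi^+\le\overline f_B$ and $\varphi^-\ge\underline f_B$, so the transport cost is at most $W(f,B)$.

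(iii) Let $h,h'$ be within $\epsilon$ of all labels. Their mean loss on $\mathcal S\cup B$ lies in $[0,2\epsilon]$. Taking extensions of the two envelopes then gives the lower bound.

For the upper bound we may assume $h\ge h'$. The function $h''=\max(h',h-2\epsilon)$ belongs to $V$ and equals $h'$ on $B$. Hence
$$\langle h-h'\rangle\le\langle h''-h'\rangle+2\epsilon\le R(B)+2\epsilon.\qquad\square$$

### B Proof of Proposition 2

The following lemma is a dual form of the inequality of Dyer, Frieze & McDiarmid (1986). We include a proof.

**Lemma 1.** *If the $\xi_x$ are independent exponential variables with rates $\omega_x$, then*
$$\mathbb E\max\{\langle b\rangle\;;\;b\in E,\ b\le\xi\}\le\dim E .$$

*Proof.* Fix $\rho>0$. Let $b$ be the unique maximizer of $\langle b\rangle-\rho\|b\|_2^2$ over $b\in E$ with $b\le\xi$. Let $b^x$ be the maximizer when the constraint at $x$ is removed. It is independent of $\xi_x$.

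If $b^x(x)\le\xi_x$, then $b=b^x$. Otherwise, by strict concavity, the constraint at $x$ is tight for $b$. In both cases,
$$\xi_x-b(x)=(\xi_x-b^x(x))_+ .$$
For every real $s$ we have $\omega_x\mathbb E(\xi_x-s)_+\ge\mathbb P(\xi_x>s)$. Conditioning on the other variables and summing over $x$ gives
$$n-\mathbb E\langle b\rangle=\sum_x\omega_x\mathbb E(\xi_x-b(x))\ge\mathbb E\,\#\{x\;;\;b(x)<\xi_x\}.$$
Since $\xi$ has a density, almost surely no element of $E$ agrees with it on more than $\dim E$ coordinates. The right side is therefore at least $n-\dim E$, and so $\mathbb E\langle b\rangle\le\dim E$.

The penalized maximum is nonnegative and at most $\langle b\rangle$. It increases to the unpenalized maximum as $\rho\downarrow0$. Monotone convergence concludes. $\square$

We now generate the draws of Algorithm 1 from $\xi$. Put $\xi^0=\xi$ and $\tilde g_t=g_t/\langle g_t\rangle$, and define
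$$\tau_t=\min_{x:\,g_t(x)>0}\frac{\xi^t_x}{\tilde g_t(x)},\qquad\xi^{t+1}=\xi^t-\tau_t\tilde g_t .$$
Let $x_t$ attain the minimum.

By induction and lack of memory, conditionally on the past, the $\xi_x^t$ with $x\notin B_t$ are independent exponentials with rates $\omega_x$. Since $g_t$ vanishes on $B_t$, the point $x_t$ has the law required in step 2, and $\tau_t$ has conditional mean one.

All residuals $\xi^t$ are nonnegative, so $\sum_t\tau_t\tilde g_t\le\xi$. Let $b_t\in E$ attain $\Delta_E(g_t)$. Then $b=\sum_t\tau_tb_t/\langle g_t\rangle$ belongs to $E$ and satisfies $b\le\xi$. Moreover,
$$\mathbb E\langle b\rangle=\mathbb E\sum_t\tau_t\Big(1-\frac{\Delta_E(g_t)}{\langle g_t\rangle}\Big)=\mathbb E\sum_t\Big(1-\frac{\Delta_E(g_t)}{\langle g_t\rangle}\Big).$$
Lemma 1 bounds the left side by $\dim E$. $\square$

### C Proofs of Theorems 2 and 3

**Lemma 2.** *Suppose that a random linear space $E$ of dimension at most $D$ satisfies $\mathbb E\,\Delta_E(g)\le2\rho$ for every $g\in\mathcal G$. Then the expected number of steps with $\langle g_t\rangle>(2+\delta)\rho$ is at most $D(1+2/\delta)$.*

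*Proof.* Take $E$ independent of the algorithm and average Proposition 2 over $E$. Every term is nonnegative. After averaging, each of the steps in question contributes at least $\delta/(2+\delta)$. $\square$

*Proof of Theorem 2.* Call a *certificate* a pair of maps $u,l:\mathcal T\to\mathcal T_*$ whose images together contain at most $K$ points of $\mathcal T$. For $f\in V$, put
$$f^u(x)=f(u(x))+q(x,u(x)),\qquad f^l(x)=f(l(x))-q(l(x),x).$$
Then $f^l\le f\le f^u$. By Proposition 1(i),
$$\mathrm{OPT}_K=\max_{f\in V}\min_{(u,l)}\langle f^u-f^l\rangle .$$
The payoff is affine in $f$, the set $V$ is convex and compact, and there are finitely many certificates. The minimax theorem therefore gives a random certificate such that
$$\mathbb E\langle f^u-f^l\rangle\le\mathrm{OPT}_K\qquad\text{for all }f\in V.$$

Let $E$ be spanned by the indicators of the sets $\{u=o\}$ and $\{l=o\}$ for $o\in\mathcal T$, together with the function $x\mapsto q(l(x),x)+q(x,u(x))$. Its dimension is at most $2K+1$.

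Write $g\in\mathcal G$ as $g=h-h'$ with $h,h'\in V$. The function $b=h^l-h'^u$ belongs to $E$, and
$$0\le g-b=(h-h^l)+(h'^u-h')\le(h^u-h^l)+(h'^u-h'^l).$$
Thus $\mathbb E\,\Delta_E(g)\le2\,\mathrm{OPT}_K$. Since $\langle g_t\rangle=R(B_t)$, Lemma 2 concludes. $\square$

*Proof of Theorem 3.* Every $g\in\mathcal G$ is $2k\mu$-Lipschitz on $\mathcal S\cup\mathcal T$ and vanishes on $\mathcal S$. Let $O$ attain the minimum in the statement, and let $\rho$ be its value. Let $o(x)$ be a point of $\mathcal S\cup O$ nearest to $x$.

As $g$ varies, the functions $b(x)=g(o(x))-2k\mu\,d(x,o(x))$ lie in a fixed space of dimension at most $K+1$. They satisfy $b\le g$ and $\langle g-b\rangle\le2\rho$, so Lemma 2 applies.

Finally, take a pair within $\epsilon$ of all labels on $\mathcal S\cup B_t$. Its disagreement function vanishes on $B_t$. Its mean loss is thus at most $\langle g_t\rangle+2\epsilon$ on $\mathcal T$, and at most $2\epsilon$ on $\mathcal S\cup B_t$. Hence $\mathrm{disc}(B_t)\le\langle g_t\rangle+2\epsilon$. $\square$

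### D Proof of Proposition 3

Dualize the row sums with multipliers $\pm\omega_x\varphi^\pm(x)$, the balance constraints with multipliers $y_o$, and the budget with a multiplier $\lambda\ge0$. With $y_*=0$, the Lagrangian is
$$\langle\varphi^+-\varphi^-\rangle-\lambda K+\lambda\sum_op_o+\sum_{x,o}\omega_x\Big[a^+_{xo}\big(y_o-\alpha_x(o)\big)+a^-_{xo}\big(\beta_x(o)-y_o\big)\Big],$$
where $\alpha_x(o)=\varphi^+(x)-q(x,o)$ and $\beta_x(o)=\varphi^-(x)+q(o,x)$. Define
$$\psi_o(y)=\sum_x\omega_x\big[(\alpha_x(o)-y)_++(y-\beta_x(o))_+\big].$$

The program is bounded, and it is feasible because everything can be assigned to $*$. Minimizing the Lagrangian over the remaining constraints and using strong duality, we obtain multipliers such that
$$\mathrm{LP}_K=\langle\varphi^+-\varphi^-\rangle-\lambda K,\qquad\alpha_x(*)\le0\le\beta_x(*),\qquad\psi_o(y_o)\le\lambda\quad(o\in\mathcal T).$$

The vector $y$ need not belong to $V$, so we replace it. Up to an additive constant,
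$$\psi_o(y)=\tfrac12\sum_x\omega_x\big(|y-\alpha_x(o)|+|y-\beta_x(o)|\big).$$
Its minimizers form the interval $[m^-(o),m^+(o)]$ of weighted medians of the $2n$ numbers $\alpha_x(o),\beta_x(o)$. All the functions $\alpha_x,\beta_x$ are admissible, hence so are $m^-$ and $m^+$.

Since $\psi_*(0)=0$, we have $m^-(*)\le0\le m^+(*)$. Some convex combination $f$ of $m^-$ and $m^+$ therefore belongs to $V$. It minimizes every $\psi_o$, so $\psi_o(f(o))\le\lambda$ for all $o\in\mathcal T$.

For any batch $B$,
$$\overline f_B(x)\ge\varphi^+(x)-\sum_{o\in B}(\alpha_x(o)-f(o))_+,\qquad\underline f_B(x)\le\varphi^-(x)+\sum_{o\in B}(f(o)-\beta_x(o))_+ .$$
Therefore $W(f,B)\ge\langle\varphi^+-\varphi^-\rangle-\lambda|B|\ge\mathrm{LP}_K$ whenever $|B|\le K$. $\square$

### E Proof of Proposition 4

Set
$$s=\gamma^2/12,\qquad J=8n^2NK^2,\qquad\eta^2=ns/J,\qquad m=\max(12D+4,\,64K/s).$$

**The walk.** Start from $\theta=p$ and write $z=M(\theta-p)$. Call a coordinate *active* if $\theta_o\ge\eta^2$, and let $\nu$ be the number of active coordinates. The walk stops as soon as $\nu\le m$, and it makes at most $2J$ steps.

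At each step, consider the vectors $v$ supported on the active coordinates for which the increment $\zeta_o=\eta\sqrt{\theta_o}\,v_o$ satisfies
$$\Lambda\zeta=0,\qquad\sum_o\zeta_o=0,\qquad\sum_iw_i(M\zeta)_i=\sum_iw_iz_i(M\zeta)_i=0\quad\forall w\in F.\tag{2}$$
They form a linear space of dimension at least $\nu-3D-1\ge3\nu/4$. Let $\Pi$ be the orthogonal projection onto it. Pad an orthonormal basis of this space with zero vectors to obtain a list of length $n$. Draw $v$ uniformly from the list, multiply it by a uniform sign, and add the corresponding $\zeta$ to $\theta$. Then $\mathbb E\,vv^\top=\Pi/n$.

The vector $\theta$ stays nonnegative, because $\eta\sqrt{\theta_o}\le\theta_o$ on active coordinates. Inactive coordinates never move again. The quantities $\Lambda\theta$, $\sum_o\theta_o$ and $\sum_iw_i(M\theta)_i$ for $w\in F$ are conserved.

**The walk stops.** Let $\Psi$ be the sum of $\sqrt{\theta_o}$ over the active coordinates when $\nu>m$, and zero otherwise. For $|a|\le1$,
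$$\tfrac12\big(\sqrt{1+a}+\sqrt{1-a}\big)\le1-a^2/8.$$
One step therefore decreases $\Psi$, in conditional expectation, by at least
$$\frac s{8J}\sum_{o\text{ active}}\frac{\Pi_{oo}}{\sqrt{\theta_o}}\ \ge\ \frac sJ\,\frac{\nu^{3/2}}{32\sqrt K}.\tag{3}$$
For the inequality, note that at most $\nu/4$ coordinates exceed $4K/\nu$. The other active coordinates thus contribute at least $\nu/2$ to the trace of $\Pi$.

Let $A_j$ be the expectation of $\Psi$ at time $j$. By Cauchy–Schwarz, $\Psi^2\le\nu K$. So (3) and Jensen's inequality give
$$A_{j+1}\le A_j-cA_j^3,\qquad c=\frac{s}{32JK^2}.$$
Hence $A_{j+1}^{-2}\ge A_j^{-2}+2c$ as long as $A_{j+1}>0$, and $A_J\le4K/\sqrt s$.

Now apply (3), with $\nu>m$, to the next $J$ steps. The probability that $\nu>m$ still holds at time $2J$ is at most
$$\frac{4K}{\sqrt s}\cdot\frac{32\sqrt K}{s\,m^{3/2}}=128\Big(\frac K{sm}\Big)^{3/2}\le\frac14 .$$

**The error is small.** We have $\sum_oM_{io}^2\theta_o\le(M\theta)_i\le K$. So at each step,
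$$(M\zeta)_i^2\le\eta^2K,\qquad\mathbb E\big[(M\zeta)_i^2\mid\text{past}\big]\le\frac sJ(M\theta)_i .$$
Let $Y_i$ be the sum over all steps of $(M\zeta)_i^2$ minus its conditional expectation. This martingale has variance at most $2s\eta^2K^2\le s^2/(4N)$. By Chebyshev's inequality and a union bound, $Y_i\le s$ for all $i$ with probability at least $3/4$.

On this event, take any nonnegative $w\in F$. The last constraint in (2) cancels the cross term at every step. Thus
$$\sum_iw_iz_i^2=\sum_{\text{steps}}\sum_iw_i(M\zeta)_i^2\le s\sum_iw_i+2s\sum_iw_i(Mp)_i\le3s\sum_iw_i .$$
Cauchy–Schwarz gives $\sum_iw_i|z_i|\le\frac\gamma2\sum_iw_i$.

**Conclusion.** With probability at least $1/2$, the walk ends with $\nu\le m$ and all $Y_i\le s$. Both conditions can be checked, so we repeat until they hold.

The inactive part of $\theta$ has total mass at most $n\eta^2\le\gamma/2$. By Carathéodory's theorem, implemented by Gaussian elimination, we can replace it with a nonnegative vector that has at most $D+1$ nonzero entries, the same mass and the same image under $\Lambda$. This changes each $z_i$ by at most $\gamma/2$. At most $m+D+1$ nonzero entries remain. $\square$

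### F Proof of Theorem 1

By Theorem 2 with $\delta=2$ and Markov's inequality, the batch $B'$ satisfies $R(B')\le4\,\mathrm{OPT}_K$ with probability at least $1/2$. Assume that it does.

**Affine bounds from $B'$.** Let $\pi$ be an optimal coupling in (1) for $B'$, and let $o_{xy}\in B'_*$ attain the inner minimum. For $h\in V$ define
$$U_h(x)=\sum_y\frac{\pi(x,y)}{\omega_x}\big(h(o_{xy})+q(x,o_{xy})\big),\qquad\ell_h(y)=\sum_x\frac{\pi(x,y)}{\omega_y}\big(h(o_{xy})-q(o_{xy},y)\big).$$
Then $\ell_h\le h\le U_h$. Put $e_h=U_h-\ell_h\ge0$. The terms $h(o_{xy})$ cancel in its average, so $\langle e_h\rangle=R(B')$ for every $h\in V$.

Both $\ell_h$ and $e_h$ are affine functions of the restriction of $h$ to $B'$. They therefore range in explicit linear spaces $E_\ell$ and $E_e$, each of dimension at most $|B'|+1$.

**Rounding.** Take an optimal solution of $\mathrm{LP}_K$ and discard the points $o\in\mathcal T$ with $p_o=0$. Put $M^\pm_{xo}=a^\pm_{xo}/p_o$, and stack the two matrices into $M$. Its entries lie in $[0,1]$, and $Mp\le\mathbf 1$.

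Apply Proposition 4 with $\gamma=\delta/8$, $D=|B'|+2$ and $F=\{(\omega e,\omega e)\,;\,e\in E_e\}$. Let $\Lambda$ consist of the linear forms
$$\theta\mapsto\sum_o\theta_o\frac{c_o}{p_o},\qquad\theta\mapsto\big\langle(M^+\theta-M^-\theta)\,\ell\big\rangle,$$
with $\ell$ ranging over a basis of $E_\ell$. The batch $B=B'\cup\operatorname{supp}\theta$ has $O(K/\delta^2)$ points. Writing $z^\pm=M^\pm(\theta-p)$, we have for all $h\in V$,
$$\langle(z^+-z^-)\,\ell_h\rangle=0,\qquad\langle(|z^+|+|z^-|)\,e_h\rangle\le2\gamma R(B').\tag{4}$$

**The final bound.** Let $h,h'\in V$ agree on $B$. For $o\in\operatorname{supp}\theta\cup\{*\}$ we have
$$h(x)\le h(o)+q(x,o),\qquad h'(x)\ge h(o)-q(o,x).$$
The balance constraint, or $h(*)=0$ when $o=*$, then gives
$$\sum_x\omega_x\big(a^+_{xo}h(x)-a^-_{xo}h'(x)\big)\le c_o .$$
Multiply by $\theta_o/p_o$, or by $1$ when $o=*$, and sum over $o$. Since the rounding preserves the total cost,
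$$\langle(1+z^+)h\rangle-\langle(1+z^-)h'\rangle\le\mathrm{LP}_K .$$

Because $h$ and $h'$ agree on $B'$, they have the same functions $\ell$ and $e$. Both $h-\ell$ and $h'-\ell$ lie between $0$ and $e$. Using the two parts of (4) and then Proposition 3,
$$\begin{aligned}\langle h-h'\rangle&\le\mathrm{LP}_K-\langle z^+(h-\ell)\rangle+\langle z^-(h'-\ell)\rangle\\&\le\mathrm{LP}_K+2\gamma R(B')\\&\le(1+\delta)\,\mathrm{OPT}_K .\end{aligned}$$
By (1), maximizing over $h,h'$ gives $R(B)\le(1+\delta)\mathrm{OPT}_K$. $\square$
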